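# Transferring the Contamination Factor between Trained Mahalanobis Detectors: A $d^{3/2}$ Threshold under Adaptive Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

The contamination factor of a dataset determines where to threshold its anomaly scores. Perini, Vercruyssen, and Davis proposed transferring it between domains whose normal scores have the same shape. Their analysis takes the score distributions as given, although each detector is trained on the same data whose anomalies are to be counted. We analyze the whole pipeline for Mahalanobis detectors in large dimension $d$. Each domain has its own unknown linear distortion and its own nonparametric normal law. We assume moment, small-ball and whitening conditions, and a nondegenerate peak in the shared distribution of oracle scores. The anomalies make up at most a small constant fraction of the data and must score above that peak. Otherwise they may be chosen adaptively, after seeing the normal examples.

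With $m$ target examples and at least as many source examples, our estimator has error $m^{-1/2}+d^3/m^2$, up to logarithmic factors. A lower bound for Gaussian data shows that this is optimal up to such factors. The estimator runs in polynomial time if the distortions are well conditioned or if $m\ge d^2\log d$. A low-degree lower bound suggests that one of these conditions is essentially needed. For Gaussian data with anomalies independent of the normal examples, nearly linear sample size suffices, using exponential time.

## Introduction

An unsupervised anomaly detector ranks examples, and someone must then decide how many of them to flag. The usual answer is the *contamination factor*, the fraction of anomalies in the data. Measuring it takes labels, which are too expensive to collect for every member of a fleet of machines or stores.

Perini, Vercruyssen, and Davis (2022) introduced TRADE to avoid this cost. It trains one detector on a source domain with known contamination factor and another on an unlabeled target domain. It then matches the lower parts of the two score distributions. Their convergence theorem assumes that the target score density converges uniformly, and that its normal part has the source's shape in the limit.

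However, both detectors are fitted to contaminated data. The anomalies move the detector, which changes the normal scores and can make the anomalies look typical. Two domains can therefore have identically shaped scores under ideal detectors and differently shaped scores under trained ones. This leaves open whether the contamination factor can be transferred from raw data, and how much data that takes.

This paper answers both questions for Mahalanobis detectors in high dimension, with at most a small constant fraction of anomalies. Shape similarity is assumed only for *oracle* scores, which the learner never sees. Under the assumptions summarized in the abstract and stated below, we show the following.

1. The contamination factor transfers with error $O(m^{-1/2}+d^3\log^2 d/m^2)$ when the source is at least as large as the target. The two domains are never aligned. The estimator is efficient for well-conditioned distortions, and for arbitrary ones once $m\ge d^2\log d$.
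2. Against adaptive anomalies, this rate is optimal up to logarithmic factors. Transfer thus becomes possible at about $d^{3/2}$ examples, well below the $d^2$ needed to estimate the detector's matrix in Frobenius norm.
3. For Gaussian data, the threshold drops to at most about $d$ if the anomalies are independent of the normal examples. Even then, low-degree polynomials need about $d^2$ examples when the distortion is ill conditioned.

## Related Work

One line of research estimates the weight of a mixture component. Perini, Bürkner, and Klami (2023) compute a posterior for the contamination factor from anomaly scores. Mixture proportion estimation offers consistency and rates (Blanchard, Lee, and Scott 2010; Scott 2015; Garg et al. 2021), but needs a sample from the undistorted component. Zhang et al. (2013) allow coordinatewise location-scale changes when all classes are labeled in the source. Kanamori and Fujisawa (2015) estimate a contamination ratio in parametric models. The idea of reading a null proportion off the central peak of a histogram comes from Efron's (2004) empirical null. To our knowledge, none of these works determines the cost of learning the scores in high dimension.

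Another line studies robust scatter estimation. Our training loop combines the refitting steps of Rousseeuw and Van Driessen (1999), the normalization of Tyler (1987), and weights concentrated on a shell (Rocke 1996). Spectral constraints on the weights come from algorithmic robust statistics (Diakonikolas et al. 2016; Cheng, Diakonikolas, and Ge 2019; Novikov 2025). That literature permits arbitrary outliers, so its errors do not vanish at a fixed contamination factor. Its efficient covariance estimators also use at least about $d^2$ examples in that regime. Canonne et al. (2023) separated adaptive from independent contamination for mean testing. Our computational bound applies a known construction (Diakonikolas, Kane, and Stewart 2017; Mao and Wein 2021). The main new results are the upper bound and the matching statistical lower bound.

## Preliminaries

For symmetric matrices, $\langle B,B'\rangle=\operatorname{tr}(BB')$. For $Y\succeq0$, put $\operatorname{nor}(Y)=dY/\operatorname{tr}Y$. We use standard concentration results for random vectors, random matrices and VC classes (Tropp 2015; Vershynin 2018). Running times ignore numerical precision.

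**Definition 1.** A *dataset* with normal law $F$, invertible distortion $A$ and contamination factor $\gamma$ is a list $x_i=Az_i$, $i\le m$, of nonzero vectors in $\mathbb R^d$. Exactly $(1-\gamma)m$ of the $z_i$, indexed by an unknown set $N$, are i.i.d. from $F$. The others are anomalies. They, and the order of the list, may depend on the normal examples.

An i.i.d. sample from a mixture is a special case after conditioning on its labels. Its realized and expected contamination factors differ by $O_P(m^{-1/2})$.

Fix a known constant $\kappa\ge1$ and a known bandwidth $h\in[1/(\kappa\sqrt d),1]$. The *oracle score* and the *direction matrix* of $z$ are
$$s(z)=\frac1h\log\frac{\|z\|^2}{d},\qquad \phi(z)=\frac{d\,zz^\top}{\|z\|^2}-I .$$
Note that $\operatorname{tr}\phi=0$ and $\|\phi\|_F\le d$. A detector with matrix $\Sigma\succ0$ assigns the score $s_\Sigma(x)=h^{-1}\log(x^\top\Sigma^{-1}x/d)$. On this logarithmic scale, the rescaling used by TRADE is a shift.

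Let $w(t)=(1-t^2)_+^3$ and $Z\sim F$. The smoothed density of the normal scores is, up to a constant factor,
$$H(t)=\mathbb E\,w(s(Z)-t).$$
Finally, put
$$\Lambda=1+\frac{d^2\log d}{m},\qquad r(m)=\frac1{\sqrt m}+\frac{d^3\log^2d}{m^2}.$$
Unless stated otherwise, $c,C$ are positive constants that depend only on $\kappa$ and on the condition bound $K$ introduced next.

## Transferring the Contamination Factor by Peak Height

We study the following task.

**Given:** an unlabeled source dataset of size $n$ with known contamination factor $\gamma^S$, and an unlabeled target dataset of size $m$. The normal laws $F^S,F^T$ and both distortions are unknown.

**Estimate:** the target contamination factor $\gamma^T$.

Suppose that $H$ peaks at zero and that no anomaly scores near zero. The smoothed histogram of oracle scores then has a peak of height about $\theta=(1-\gamma)H(0)$. We estimate $\theta$ separately in each domain and take a ratio. The steps are described for a dataset of size $m$.

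### Restricting the Weights

First, replace each $x_i$ by $Px_i$, with $P$ from Lemma 4 below. The new distortion, still called $A$, satisfies $\operatorname{cond}(AA^\top)\le K$. Skip this step if such a bound is already known. Let $\Pi$ be the Frobenius projection onto
$$\mathcal K=\{\Sigma:(3K)^{-1}I\preceq\Sigma\preceq3KI\}.$$

Next, we use a theorem of Steinhardt, Charikar, and Valiant (2018). If at least three quarters of a list of vectors have covariance at most $\sigma^2I$ around their own mean, then a polynomial-time algorithm finds that mean to within $O(\sigma)$ in Euclidean norm. Apply it to $\psi_i=\operatorname{nor}(x_ix_i^\top)$ and call the output $M$. For a large constant $C_1$, the *admissible weights* are
$$\mathcal Q=\Big\{q\in[0,1]^m:\ \frac1m\sum_iq_i\langle\psi_i-M,B\rangle^2\le C_1\Lambda\|B\|_F^2\ \text{ for all symmetric }B\Big\}.$$

### Training the Detector on Its Own Peak

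Split the indices into $J_1$ and $J_2$ by fair coin flips. For $\Sigma\in\mathcal K$, the *peak problem on $J_j$* is
$$\max\ \frac2m\sum_iq_i\quad\text{over }t\in m^{-1}\mathbb Z,\ q\in\mathcal Q,\quad\text{subject to }q_i\le\mathbf 1_{J_j}(i)\,w(s_\Sigma(x_i)-t).\tag{1}$$
Only $O(m^2)$ values of $t$ matter, and each gives a semidefinite program.

Start from $\Sigma=\Pi M$. Repeat the following $\lceil\log_2m\rceil$ times: solve (1) on $J_1$, and replace $\Sigma$ by
$$\Sigma^+=\Pi\operatorname{nor}\Big(\sum_iq_i\frac{x_ix_i^\top}{x_i^\top\Sigma^{-1}x_i}\Big).\tag{2}$$

### Estimating the Target Contamination Factor

With the final $\Sigma$, let $\hat\theta$ be the value of (1) on $J_2$. Do this in both domains and return
$$\hat\gamma^T=1-(1-\gamma^S)\,\hat\theta^T/\hat\theta^S,$$
clipped to $[0,1]$.

## Theoretical Convergence Analysis

Four assumptions concern each domain separately. The fifth links the two domains.

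**Assumption 1 (spread).** For all symmetric $B$ and unit vectors $v$,
$$\mathbb E\langle\phi(Z),B\rangle^2\le\kappa\|B\|_F^2,\qquad \mathbb E\|Z\|^6\le\kappa d^3,\qquad \mathbb P(|\langle Z,v\rangle|\ge1/\kappa)\ge1/\kappa .$$

**Assumption 2 (peak).** $H(0)-H(t)\ge\min(t^2,1)/\kappa$ for all $t$. Placing the peak at zero only fixes the scale of $A$.

**Assumption 3 (whitening).** $\mathbb E[w(s(Z))\phi(Z)]=0$. In words, the oracle detector whitens the typical normal examples. This holds, for instance, if $F$ is invariant under sign changes and permutations of the coordinates.

**Assumption 4 (ranking).** Every anomaly has $s(z_i)\ge3$. The anomalies may overlap the upper tail of the normal scores.

**Assumption 5 (shape similarity).** The oracle score $s(Z)$ has the same law under $F^S$ and $F^T$.

These assumptions leave the shape nonparametric. For example, take $Z=\sqrt d\,e^{hY/2}U$, with $U$ uniform on the unit sphere or on $\{\pm d^{-1/2}\}^d$. Let $Y$ be independent of $U$, with any fixed law such that $\mathbb Ee^{3Y}<\infty$ and $H$ has its unique maximum at zero with $H''(0)<0$. Then Assumptions 1–3 hold with $\kappa$ independent of $d$.

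They also hold in the *Gaussian case*, where $h=d^{-1/2}$ and $F=\mathcal N(0,\sigma^2I)$ for a suitable $\sigma^2=1+o(d^{-1/2})$. Indeed, for $\sigma=1$ the score converges in law to $\mathcal N(0,2)$, so $H,H',H''$ converge uniformly. The limit of $H$ has a unique nondegenerate maximum at zero, and $\sigma$ recenters the peak.

Our main result is the following.

**Theorem 1.** *There are $\gamma_0>0$ and $C$, depending only on $\kappa$, such that the following holds. Let $d\ge C$, let Assumptions 1–5 hold, and let $\gamma^S,\gamma^T\le\gamma_0$. Then, with probability at least $0.9$,*
$$|\hat\gamma^T-\gamma^T|\le C\,\big(r(n)+r(m)\big).$$
*The estimator runs in polynomial time if $n,m\ge d^2\log d$. If both distortions satisfy a known bound $\operatorname{cond}(AA^\top)\le K$, it runs in polynomial time for all $n,m$, with $\gamma_0$ and $C$ depending also on $K$.*

The theorem follows from a statement about one domain, which also measures the cost of violating Assumptions 3 and 4.

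**Proposition 2.** *Let Assumptions 1 and 2 hold, with $\gamma\le\gamma_0$ and $\Lambda\le c\sqrt d$. Put $\iota=\|\mathbb E[w(s(Z))\phi(Z)]\|_F$, and suppose that at most $\ell m$ anomalies have $s(z_i)<3$, where $\ell\le\gamma$. Define*
$$\delta=\frac{\Lambda^{3/2}}{\sqrt m}+\iota\sqrt{\frac\Lambda d}+\Lambda\sqrt{\frac\ell d}.$$
*With probability at least $0.95$, the estimate $\hat\theta$ and the final detector satisfy*
$$|\hat\theta-\theta|+\min_t\frac1m\sum_{i\in N}\big(s_\Sigma(x_i)-s(z_i)-t\big)^2\le C(\delta+\ell).$$

The second term says that training preserves the shape of the normal scores up to a shift. For these trained detectors, approximate shape similarity is therefore a consequence of Assumption 5.

*Proof of Theorem 1.* If $\Lambda>c\sqrt d$ in either domain, then $r(n)+r(m)$ is bounded below and the claim is trivial. Otherwise apply Proposition 2 in each domain with $\iota=\ell=0$, using $\Lambda^{3/2}/\sqrt m\le Cr(m)$. Assumption 5 gives $\theta^T/\theta^S=(1-\gamma^T)/(1-\gamma^S)$. Assumption 2 gives $H(0)\ge1/\kappa$, so the denominator is bounded away from zero. ∎

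It remains to prove the proposition. Write $p=1-\gamma$, $s_i=s(z_i)$, $\phi_i=\phi(z_i)$ and $N_j=N\cap J_j$. The four lemmas below use only Assumptions 1 and 2, a small enough $\gamma_0\le1/(8\kappa)$, and the weaker condition $\Lambda\le cd$. That condition makes $d$ and $m/(d\log d)$ large.

### Concentration and Conditioning

Define
$$H_j(t)=\frac2m\sum_{N_j}w(s_i-t),\qquad \xi=\frac2m\sum_{N_1}\big(w(s_i)\phi_i-\mathbb E[w(s)\phi]\big),\qquad \zeta=\frac2m\sum_{N_2}w'(s_i)\phi_i .$$

**Lemma 3.** *With probability at least $0.98$:*

*(a) $\frac1m\sum_N\langle\phi_i,B\rangle^2\le C\Lambda\|B\|_F^2$ for all symmetric $B$;*

*(b) $\|H_j-pH\|_\infty+\|H_j'-pH'\|_\infty\le C/\sqrt m$ for $j=1,2$;*

*(c) $\|\xi\|_F\le Cd/\sqrt m$ and $\|\xi\|_{\rm op}\le C\sqrt{d\log d/m}$;*

*(d) $\|\zeta\|_F\le C\sqrt\Lambda$ and $|\langle\zeta,\xi\rangle|\le C\sqrt{\Lambda/m}$.*

*Proof.* Part (a) is the matrix Chernoff bound for the operators $\phi_i\otimes\phi_i$. They have norm at most $d^2$, and their mean has norm at most $\kappa$.

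For (b), the function $f=H_j-pH$ satisfies $\mathbb E\int(f^{(k)})^2\le\frac2m\int(w^{(k)})^2$ for $k=0,1,2$. Apply $\|g\|_\infty^2\le\int(g^2+g'^2)$ to $g=f$ and $g=f'$, and then Markov's inequality.

For (c), we have $\mathbb E\|\xi\|_F^2\le4d^2/m$. Also $\phi^2=(d-2)(\phi+I)+I$ and $\|\mathbb E\phi\|_F\le\sqrt\kappa$, so $\|\mathbb E\phi^2\|_{\rm op}\le Cd$. The matrix Bernstein inequality gives the operator bound.

In (d), the first bound follows from (a) and Cauchy–Schwarz. Given the split and the normal examples in $J_2$, the variable $\langle\zeta,\xi\rangle$ is centered with variance at most $4\kappa\|\zeta\|_F^2/m$. Chebyshev's inequality gives the second bound. ∎

**Lemma 4.** *Except on a further event of probability $0.03$, one can compute $P$ with $\operatorname{cond}(PAA^\top P^\top)\le K(\kappa)$. This takes polynomial time if $m\ge d^2\log d$.*

*Proof.* We have
$$\langle z,v\rangle^2=\frac{\|z\|^2}d\big(\|v\|^2+\langle\phi(z),vv^\top\rangle\big).\tag{3}$$
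Assumption 1 therefore gives $\mathbb E\langle Z,v\rangle^2\le C$ for unit $v$. Slabs have VC dimension $O(d)$, so with probability $0.99$ their frequencies in the normal sample are all within $1/(16\kappa)$ of their probabilities.

Let $Q(v)$ be the $\lceil m/(2\kappa)\rceil$-th largest value of $|\langle x_i,v\rangle|$. The small-ball condition, Chebyshev's inequality and $\gamma\le1/(8\kappa)$ give
$$\|A^\top v\|/\kappa\le Q(v)\le C\|A^\top v\|\quad\text{for all }v.$$
Search for any $\hat A$ satisfying these inequalities in place of $A$, and take $P=\hat A^{-1}$.

For the efficient version we use Theorem 1.2 of Kothari and Steurer (2017) at order four. Suppose that a centered law has a degree-four sum-of-squares proof of $\mathbb E\langle X,v\rangle^4\le(2L\,\mathbb E\langle X,v\rangle^2)^2$. From polynomially many $\beta$-corrupted draws, their polynomial-time algorithm estimates its covariance within factors $1\pm O(L\sqrt\beta)$ in the Loewner order, with high probability, provided $L\sqrt\beta$ is small.

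Consider the uniform law on the points $\pm z_i$ with $i\in N$ and $\|z_i\|^2\le Rd$. With probability $0.99$, this omits at most a fraction $\gamma_0+C/R^3$ of the data. For a large constant $R$, the slab bound shows that its covariance $V$ satisfies $V\succeq cI$. Since $\Lambda\le2$, equation (3) and Lemma 3(a) bound its fourth moment in direction $v$ by
$$CR^2\|v\|^4\le C'R^2(v^\top Vv)^2.$$
Both differences are sums of squares in $v$, and they remain so after substituting $A^\top v$ for $v$. So the corresponding law on the points $\pm x_i$ meets the hypothesis with $L=O(R)$.

Resampling the dataset with random signs supplies draws from this law with $\beta\le2(\gamma_0+C/R^3)$, with high probability. Choose $R$ large and then $\gamma_0$ small, and let $P$ be the inverse square root of the estimated covariance. Since $cI\preceq V\preceq CR\,I$, the claim follows. ∎

The event in Lemma 3 does not involve $A$, so it is harmless that $P$ depends on the data. The rest of the proof is deterministic. Rescaling the data only translates the grid in (1), of which we use only the spacing. We may therefore assume that $\Sigma_*=AA^\top$ has trace $d$.

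### From Matrix Errors to Score Errors

**Lemma 5.** *Every $q$ with $0\le q\le\mathbf 1_N$ lies in $\mathcal Q$. Moreover $\|M-\Sigma_*\|_F\le C\sqrt\Lambda$, and every $q\in\mathcal Q$ satisfies*
$$\frac1m\sum_iq_i\langle\phi_i,B\rangle^2\le C\Lambda\|B\|_F^2\quad\text{for all symmetric }B.\tag{4}$$

*Proof.* The matrix $B'=A^\top(B-d^{-1}\langle\Sigma_*,B\rangle I)A$ is traceless and satisfies $\|B'\|_F\le C\|B\|_F$. Also
$$\langle\psi_i-\Sigma_*,B\rangle=\frac{\|z_i\|^2}{\|x_i\|^2}\langle\phi_i,B'\rangle,$$
where the ratio lies in $[1/K,K]$. By Lemma 3(a), the normal $\psi_i$ have second moment at most $C\Lambda$ around $\Sigma_*$ in every direction. This gives the bound on $M$, and then the first claim for $C_1$ large.

For $q\in\mathcal Q$, we can replace $M$ by $\Sigma_*$ in the defining inequality at the cost of a constant. Every traceless $B'$ arises from $B=A^{-\top}B'A^{-1}$, which has $\|B\|_F\le K\|B'\|_F$. This proves (4), because each $\phi_i$ is traceless. ∎

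Suppose $Y\succeq0$, $\operatorname{tr}Y\ge cd$ and $cI\preceq Y'\preceq CI$. Since $|\operatorname{tr}(Y-Y')|\le\sqrt d\,\|Y-Y'\|_F$, we have
$$\|\operatorname{nor}(Y)-\operatorname{nor}(Y')\|_F\le C\|Y-Y'\|_F.\tag{5}$$
Hence the traceless matrix $\Delta(\Sigma)=\operatorname{nor}(A^\top\Sigma^{-1}A)-I$ is a $C$-Lipschitz function of $\Sigma\in\mathcal K$, and $\Delta(\Sigma_*)=0$. For an offset $t_\Sigma$ that does not depend on $i$,
$$s_\Sigma(x_i)=s_i+t_\Sigma+e_i,\qquad e^{he_i}=1+\frac{\langle\phi_i,\Delta(\Sigma)\rangle}d=\frac{z_i^\top(I+\Delta(\Sigma))z_i}{\|z_i\|^2}\in[c,C].\tag{6}$$
As $hd\ge\sqrt d/\kappa$, it follows that
$$|e_i|\le\frac{C|\langle\phi_i,\Delta(\Sigma)\rangle|}{\sqrt d},\qquad\max_{q\in\mathcal Q}\frac1m\sum_iq_ie_i^2\le\frac{C\Lambda}d\|\Delta(\Sigma)\|_F^2.\tag{7}$$
The factor $1/d$ in (7) is what allows accurate scores to come from an inaccurate matrix.

### Locating the Peak

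**Lemma 6.** *Suppose that $s_\Sigma(x_i)=s_i+t_0+e_i$ on $J_j$ for some $t_0$ and $(e_i)$, and that*
$$\ell+\max_{q\in\mathcal Q}\frac1m\sum_{J_j}q_ie_i^2+\frac1m\le\varepsilon^2\le c.$$
*Let $(t_0+\tau,q)$ solve (1) on $J_j$, and put $q_i^\circ=\mathbf 1_{N_j}(i)\,w(s_i+e_i-\tau)$. Then*
$$|\tau|\le C\varepsilon,\qquad\frac1m\sum_i|q_i-q^\circ_i|\le2\varepsilon^2,$$
*and the value of (1) is $\theta+O(\varepsilon)$.*

*Proof.* Let $\tilde H(t)=\frac2m\sum_{N_j}w(s_i+e_i-t)$. By Lemma 3(b) and $\mathbf 1_N\in\mathcal Q$, the function $\tilde H-pH$ and its derivative are uniformly $O(\varepsilon)$.

By Lemma 5, the best value at a grid point $t_0+t$ lies between $\tilde H(t)$ and $\tilde H(t)+2\gamma$. The grid point nearest to $t_0$ thus achieves at least $\tilde H(0)-C/m\ge\theta-C\varepsilon$. Any point with $|t|\ge1$ achieves at most $\theta-p/\kappa+2\gamma+C\varepsilon$, which is smaller. Hence $|\tau|<1$.

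An anomaly with $s_i\ge3$ and $q_i>0$ must then have $e_i<-1$. Consequently
$$\frac1m\sum_{i\notin N}q_i\le\ell+\frac1m\sum_{J_j}q_ie_i^2\le\varepsilon^2 .$$
The weights $q^\circ$ are feasible, and $q\le q^\circ$ on $N$. By optimality, the weight that $q$ loses on normal examples is at most the weight it places on anomalies. This proves the second inequality.

We now have $\tilde H(0)-C/m\le\tilde H(\tau)+2\varepsilon^2$. The derivative bound on $\tilde H-pH$ gives
$$p\tau^2/\kappa\le p\big(H(0)-H(\tau)\big)\le C\varepsilon^2+C\varepsilon|\tau| .$$
So $|\tau|\le C\varepsilon$, and the value of (1) is $\tilde H(\tau)+O(\varepsilon^2)=\theta+O(\varepsilon)$. ∎

### Proof of Proposition 2

**The training step contracts.** We compare the iterates with
$$\Sigma^\circ=\operatorname{nor}\big(A(I+\xi/\theta)A^\top\big).$$
By Lemma 3(c), $\|\xi/\theta\|_{\rm op}\le1/2$. Hence $\Sigma^\circ\in\mathcal K$, and (5) gives $\|\Sigma^\circ-\Sigma_*\|_F\le Cd/\sqrt m$.

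Put $\eta=\|\Sigma-\Sigma^\circ\|_F$. By (7), Lemma 6 applies on either half with
$$\varepsilon=C\big(\eta\sqrt{\Lambda/d}+\sqrt{\Lambda d/m}+\sqrt\ell\,\big),\tag{8}$$
provided this quantity is small.

Let $\omega_i=e^{-he_i}$, so that $\omega_i\in[c,C]$ and $|\omega_i-1|\le C|e_i|$. By (6), the update (2) is
$$\Sigma^+=\Pi\operatorname{nor}\big(A(I+E)A^\top\big),\qquad E=\frac{\frac2m\sum_iq_i\omega_i\phi_i}{\frac2m\sum_iq_i\omega_i}.$$
The denominator is $\theta+O(\varepsilon)$. The numerator equals
$$\frac2m\sum_{N_1}w(s_i)\phi_i+\frac2m\sum_{N_1}\big(q_i^\circ\omega_i-w(s_i)\big)\phi_i+\frac2m\sum_i(q_i-q_i^\circ)\omega_i\phi_i .$$
We bound the three sums in Frobenius norm.

- The first is within $2\iota$ of $\xi$.
- The coefficients of the second are $O(|e_i|+|\tau|)$. By Cauchy–Schwarz and Lemma 3(a), its norm is at most $C\varepsilon\sqrt\Lambda$.
- The weights $|q-q^\circ|\le q+\mathbf 1_N$ satisfy (4) and have average at most $2\varepsilon^2$. By Cauchy–Schwarz, the third sum also has norm at most $C\varepsilon\sqrt\Lambda$.

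Since $\|\xi\|_F\le C\sqrt\Lambda$, we get $\|E-\xi/\theta\|_F\le C(\varepsilon\sqrt\Lambda+\iota)$. The matrix $I+E$ is positive semidefinite with trace $d$, and $\Pi$ is nonexpansive. So (5) and (8) give
$$\|\Sigma^+-\Sigma^\circ\|_F\le\frac{C\Lambda}{\sqrt d}\,\eta+C\eta_\infty,\qquad\eta_\infty:=\Lambda\sqrt{d/m}+\iota+\sqrt{\Lambda\ell}.\tag{9}$$

We have $\sqrt{\Lambda d/m}\le\Lambda/\sqrt d$ and $\iota\le\sqrt\kappa$, so $\eta_\infty\le C\sqrt\Lambda$. By Lemma 5, the starting point also has $\eta\le C\sqrt\Lambda$. Fix a large constant $C_2$, and then take $\gamma_0$ and the bound on $\Lambda/\sqrt d$ small enough. Whenever $\eta\le C_2\sqrt\Lambda$, the quantity (8) is small and the factor multiplying $\eta$ in (9) is at most $1/2$. The bound $\eta\le C_2\sqrt\Lambda$ therefore persists by induction. After $\lceil\log_2m\rceil$ rounds, $\eta\le C\eta_\infty$.

Note that $\delta=\eta_\infty\sqrt{\Lambda/d}\le C$ and $\Lambda d/m\le\Lambda^{3/2}/\sqrt m\le\delta$. The final detector thus has
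$$\varepsilon^2\le C(\delta+\ell).\tag{10}$$
With (7) applied to $q=\mathbf 1_N$, this proves the claim about the scores.

**The held-out height is accurate to second order.** Lemma 6 alone would bound the error of $\hat\theta$ by $C\varepsilon$. We improve this to $C(\delta+\ell)$. Write $\Delta=\Delta(\Sigma)$ for the final detector. Lemma 6 on $J_2$ and Taylor's theorem give
$$\hat\theta=H_2(0)+\tau H_2'(0)+\frac2m\sum_{N_2}w'(s_i)e_i+O(\varepsilon^2).$$
Here $H_2(0)=\theta+O(m^{-1/2})$. Also $H_2'(0)=O(m^{-1/2})$, because $H'(0)=0$. By (6), $e_i=\langle\phi_i,\Delta\rangle/(hd)+O(e_i^2)$. Therefore
$$\hat\theta=\theta+\frac{\langle\zeta,\Delta\rangle}{hd}+O(\varepsilon^2+m^{-1/2}).\tag{11}$$

We have $\Delta(\Sigma^\circ)=\operatorname{nor}\big((I+\xi/\theta)^{-1}\big)-I$. Applying (5) with $Y'=I-\xi/\theta$, and then Lemma 3(c), yields
$$\|\Delta+\xi/\theta\|_F\le C\eta+C\|\xi\|_{\rm op}\|\xi\|_F\le C\eta_\infty .$$
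By Lemma 3(d),
$$\frac{|\langle\zeta,\Delta\rangle|}{hd}\le\frac C{\sqrt d}\Big(\sqrt{\Lambda/m}+\eta_\infty\sqrt\Lambda\Big)\le C\delta .$$
Together with (10) and (11), this completes the proof. ∎

## Limits of Transfer

Theorem 1 raises three questions.

**Q1.** Is the term $d^3/m^2$ necessary?

**Q2.** Is it caused by anomalies that depend on the normal examples?

**Q3.** Do ill-conditioned distortions make the problem computationally harder?

We address them in the Gaussian case with $F$ known, so that a source dataset carries no further information.

### Q1. The Rate Is Optimal up to Logarithms

**Theorem 7.** *For every $\gamma_0>0$ there are $c,C>0$ such that the following holds for $d\ge C$ and $m\ge Cd$. For every estimator $\hat\gamma$, there is a Gaussian dataset with $\operatorname{cond}(AA^\top)\le2$ and $\gamma\le\gamma_0$, satisfying Assumption 4, on which*
$$|\hat\gamma-\gamma|\ge c\Big(\frac1{\sqrt m}+\min\Big\{1,\frac{d^3}{m^2\log^2d}\Big\}\Big)$$
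*with probability at least $1/3$.*

*Proof.* For each of the two terms, we construct random datasets with $0$ and $k$ anomalies whose laws are within $1/4$ in total variation. Any estimator then errs by $k/(2m)$ with probability at least $3/8$ on one of them.

For the first term, take $A=I$ and $k=\lceil c\sqrt m\rceil$. Draw the anomalies from $F$ conditioned on $s\ge3$, and shuffle the list. The number of examples with $s\ge3$ is a sufficient statistic. Its two laws are $\mathrm{Bin}(m,\pi)$ and $k+\mathrm{Bin}(m-k,\pi)$, with $\pi$ bounded away from $0$ and $1$. Their distance is $O(k/\sqrt m)$, as required.

For the second term we may assume $m\le d^2/\log^{4/3}d$, since otherwise the first term dominates. For a small $c_1\le\gamma_0$, put
$$k=\big\lfloor c_1\min\{m,\ d^3/(m\log d)\}\big\rfloor,\qquad\nu=2m-k .$$
Then $d\le k\le c_1\nu$ once $d$ and $m/d$ are large. We work with standard Gaussians and multiply by $\sigma$ at the end. "With high probability" refers to $d\to\infty$.

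*Step 1: a coupling.* Let $G\in\mathbb R^{\nu\times d}$ and $\tilde G\in\mathbb R^{k\times d}$ be independent standard Gaussian matrices. Put
$$W=G^\top G,\qquad O=GW^{-1/2},\qquad Y=\tilde GW^{-1/2}.$$
The matrix $O$ is independent of $(W,Y)$. The law of $Y$ is invariant under orthogonal multiplication on either side. We can therefore write $Y=U\operatorname{diag}(\sqrt{\lambda_j})V^\top$, where $U$, $V$ and $\lambda_1\ge\dots\ge\lambda_d$ are independent and $U,V$ are Haar distributed.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of an independent copy of $W$. Define
$$W'=V\operatorname{diag}(\mu_j)V^\top,\qquad R=W^{-1/2}W'^{1/2}.$$
Then $W'$ has the law of $W$ and is independent of $O$. So $GR=OW'^{1/2}$ is again exactly a standard Gaussian matrix.

Put $a_j=\nu\lambda_j/k$ and $b_j=\mu_j/\nu$. Row $i$ of $\tilde GR=YW'^{1/2}$ has squared norm
$$k\sum_jU_{ij}^2a_jb_j .\tag{12}$$

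*Step 2: every row of $\tilde GR$ is anomalous.* The constants in this step do not depend on $c_1$. For a sequence $a$ with mean $\bar a$, let $\operatorname{dev}(a)=d^{-1}\sum_j|a_j-\bar a|$. Two decreasing sequences satisfy
$$\frac1d\sum_ja_jb_j\ge\bar a\bar b+\tfrac14\operatorname{dev}(a)\operatorname{dev}(b).\tag{13}$$
To see this, write each as a constant plus a nonnegative combination of indicators of initial segments. Segments of relative lengths $u,v$ have covariance $\min(u,v)-uv\ge u(1-u)v(1-v)$, and their deviations are $2u(1-u)$ and $2v(1-v)$. Bilinearity and the triangle inequality give (13).

With high probability, all $b_j$ lie within $C\sqrt{d/\nu}$ of $1$. Moreover, $\sum_j(b_j-\bar b)^2$ is at least the sum of the squared off-diagonal entries of the normalized Wishart matrix. That sum is at least $cd^2/\nu$ with high probability: condition on half of the Gaussian columns and apply Chebyshev's inequality to the other half. Hence $\operatorname{dev}(b)\ge c\sqrt{d/\nu}$.

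The same argument applies to the eigenvalues of $\tilde G^\top\tilde G/k$. By the min-max principle, these differ from the $a_j$ by at most $C\sqrt{d/\nu}$. Since $k\le c_1\nu$, we get $\operatorname{dev}(a)\ge c\sqrt{d/k}$ and $a_j\le C$.

Given $W$, the mean $\bar a$ has expectation $\nu\operatorname{tr}(W^{-1})/d\ge\nu d/\operatorname{tr}W$. Its conditional variance is $O(1/(kd))$ on the likely event $W\succeq\nu I/2$. The variables $\bar b$ and $\operatorname{tr}W/(\nu d)$ have mean one and variance $2/(\nu d)$. So $\bar a\bar b\ge1-d^{-1/2}$ with high probability.

Each row of $U$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^k$. By Bernstein's inequality and a union bound over the $k\le d^2$ rows, all values in (12) are at least $\sum_ja_jb_j-C\sqrt{d\log d}$ with high probability. By (13), they are then at least
$$d+\frac{c\,d^2}{\sqrt{\nu k}}-C\sqrt{d\log d}\ \ge\ d+\sqrt{d\log d}$$
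for small $c_1$. All these rows have oracle score at least $3$.

*Step 3: hiding $R$.* Let $G_0$ consist of the first $m$ rows of $G$. These rows are never shown to the estimator. Let $X$ consist of the other $m-k$ rows of $G$, followed by the rows of $\tilde G$. With an independent Haar orthogonal matrix $\Omega$, define
$$L(G_0)=(G_0^\top G_0/m)^{-1/2}\Omega .$$
Both $L(G_0)$ and $R\,L(G_0R)$ are uniformly random whitening matrices for $G_0$, given everything except $\Omega$. Hence the two data matrices
$$X\,L(G_0)\qquad\text{and}\qquad(XR)\,L(G_0R)$$
have the same law.

The first is a dataset without anomalies, with distortion $L(G_0)^\top$. The second has distortion $L(G_0R)^\top$. By Step 1, the first $m-k$ rows of $XR$ are i.i.d. Gaussian and independent of that distortion. By Step 2, the last $k$ rows satisfy Assumption 4 with high probability. Both distortions meet the condition bound with high probability, since $m\ge Cd$.

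On the exceptional events, substitute the identity distortion or arbitrary valid anomalies. This changes each law by $o(1)$. Conditioning on the distortion then yields a fixed $A$ for which the estimator fails. ∎

### Q2. Independent Anomalies Need Fewer Examples

**Theorem 8.** *Consider the Gaussian case with $d\ge C$, $\gamma\le\gamma_0$ and Assumption 4. Suppose that the anomalies are independent of the normal examples. Then an estimator based on exhaustive search satisfies, with probability at least $0.9$,*
$$|\hat\gamma-\gamma|\le C\big(d^{-1/2}+\sqrt{d\log d/m}\big).$$

*Proof.* The bound has order $\sqrt{\Lambda/d}$, so we may assume $\Lambda\le cd$ and use Lemmas 3–6. For $L\subset J_1$, put $\Sigma_L=\Pi\operatorname{nor}(\sum_Lx_ix_i^\top)$. Define the observable pseudometric
$$\rho(\Sigma,\Sigma')=\min_t\max_{q\in\mathcal Q}\Big(\frac1m\sum_{J_2}q_i\big(s_\Sigma(x_i)-s_{\Sigma'}(x_i)-t\big)^2\Big)^{1/2}.$$
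We claim that, with high probability,
$$\rho(\Sigma_L,\Sigma_*)\le C_3\sqrt{\Lambda/d}\quad\text{for all }L\subset N_1\text{ with }|L|\ge m/4.\tag{14}$$

Condition on the split and on the $z_i$ in $J_2$. By independence, the examples in $N_1$ remain i.i.d. Gaussian. For an $|L|\times d$ matrix $G$, put $\Delta_G=\operatorname{nor}((G^\top G)^{-1})-I$. Call $G$ *good* if
$$\big\|G^\top G/|L|-I\big\|_{\rm op}\le C\sqrt{d/m}\qquad\text{and}\qquad\frac1m\sum_{J_2}\langle\phi_i,\Delta_G\rangle^2\le C'd^2/m .$$
For a standard Gaussian $G$, the first condition holds with high probability and implies $\|\Delta_G\|_F^2\le Cd^2/m$. Given the spectrum, rotation invariance gives $\mathbb E\langle\phi_i,\Delta_G\rangle^2\le2\|\Delta_G\|_F^2$ for every $i$. So $G$ is good with probability at least $1/2$.

Now apply Gaussian isoperimetry and a union bound over at most $2^m$ sets $L$. With high probability, each matrix $(z_i/\sigma)_{i\in L}$ lies within Frobenius distance $2\sqrt m$ of a good $G$. The two Gram matrices, divided by $|L|$, then differ by $O(1)$ in Frobenius norm. By (5) and the Lipschitz property of $\Delta$, we get $\|\Delta(\Sigma_L)-\Delta_G\|_F\le C$. The claim (14) follows from the first inequality in (7), using goodness for $\Delta_G$ and (4) for the difference.

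We finish with the resilience argument of Steinhardt, Charikar, and Valiant (2018). Search for $L\subset J_1$ with $|L|\ge0.4m$ such that
$$\rho(\Sigma_L,\Sigma_{L'})\le2C_3\sqrt{\Lambda/d}\quad\text{for all }L'\subset L\text{ with }|L'|\ge m/4 .$$
By (14), the set $N_1$ qualifies with high probability. For any qualifying $L$, the choice $L'=L\cap N$ shows that $\rho(\Sigma_L,\Sigma_*)\le3C_3\sqrt{\Lambda/d}$.

Let $\hat\theta$ be the value of (1) on $J_2$ for $\Sigma_L$. Lemma 6 gives $|\hat\theta-\theta|\le C\sqrt{\Lambda/d}$. Return $1-\hat\theta/H(0)$. ∎

### Q3. Evidence for a Computational Barrier at $d^2$

**Proposition 9.** *Fix $0<\gamma\le1/8$. Let $\mathbb P_0$ be the law of $m$ standard Gaussian examples. For large $d$, there is a mixture $\mathbb P_1$ of i.i.d. Gaussian-case datasets, with anomaly probability $\gamma$ and $\operatorname{cond}(AA^\top)=d$, that satisfies Assumption 4 and has the following property. If $mk^2=o(d^2)$, then all polynomials $f$ of degree at most $k$ satisfy*
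$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

*Proof.* Draw a uniform unit vector $v$. Each example is $Yv+(I-vv^\top)g$, with $g$ standard Gaussian. For normal examples, $Y\sim\mathcal N(0,1/d)$. For anomalies, $Y$ is uniform on $\pm[a,2a]$, with $a$ chosen so that the mixture has $\mathbb EY^2=1$. Then $a^2\ge2$.

The distortion is $A=\sigma^{-1}\big(I-(1-d^{-1/2})vv^\top\big)$. Every anomaly has $\|A^{-1}x\|^2\ge2\sigma^2d$, so Assumption 4 holds.

Let $y_j$ be the mean of the $j$-th orthonormal Hermite polynomial at $Y$. Then $y_1=y_2=y_3=0$. Cramér's inequality bounds these polynomials by $1.09e^{t^2/4}$, so $y_j^2\le C_\gamma$. By the Hermite expansion (Mao and Wein 2021, Lemma 6.4), with $v'$ an independent copy of $v$,
$$\sup_f\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}=\sum_{\alpha\in\mathbb N^m,\ 1\le|\alpha|\le k}\mathbb E\langle v,v'\rangle^{|\alpha|}\prod_iy_{\alpha_i}^2 .$$
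For $t\le k$ we have $0\le\mathbb E\langle v,v'\rangle^t\le(k/d)^{t/2}$. The sum is therefore at most $(1+2C_\gamma k^2/d^2)^m-1=o(1)$. ∎

An estimator with error below $\gamma/3$ would distinguish $\mathbb P_0$ from $\mathbb P_1$ for large $m$. Proposition 9 is a standard form of evidence that this is computationally hard. It is not a lower bound against all efficient algorithms.

## Discussion and Conclusion

Under Assumptions 1–5, in high dimension and with a small constant fraction of anomalies, the contamination factor can be transferred even though both detectors are trained on contaminated data. Only one number needs to move between the domains: the height of the peak of the normal scores. Against adaptive anomalies, training adds an error of $d^3/m^2$, up to logarithms. Anomalies can hide inside the sampling error of the detector, and Theorems 1 and 7 determine how many can do so.

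**Benefits and limitations.** The method needs no target labels, no parametric model, and no gap between normal and anomalous scores. Proposition 2 bounds its error when the whitening or the ranking is imperfect. However, the results cover Mahalanobis detectors only, and they require $\kappa$ and $h$ to be known. The constants are not optimized, and we report no experiments. The lower bound concerns the target sample size. For non-Gaussian normal laws with independent anomalies, Theorem 1 applies, but we do not know whether fewer than $d^{3/2}$ examples suffice.
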